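# An Exponential Lower Bound for All Monotone Memoryless Learning Rules over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who test hypotheses by pooling their current beliefs with those of their neighbors and then applying Bayes' rule to a private signal. For geometric pooling over $B$-strongly connected directed graphs with $n$ nodes, Nedić, Olshevsky and Uribe obtained a learning time that is exponential in $nB$. Our main result is that no fixed monotone pooling rule avoids this dependence. The rule need not be continuous, homogeneous, or symmetric in the hypotheses. For every such rule there is a fixed, correctly specified binary signal for which learning takes $2^{\Omega(nB)}$ steps on graphs of in-degree at most two. This matches geometric pooling up to the constant in the exponent. We also show that the obstruction is statistical. A monotone memoryless rule can learn in polynomial time if every informative signal exceeds a known strength, or if the agents share a clock.

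## I. Introduction

Models in which people repeatedly average their opinions go back to DeGroot [1]. Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [2] added a stream of private observations and showed that such averaging can lead a network to the true state of the world. Their approach is now used both to describe social networks and to design inference algorithms for sensor networks.

Its defining feature is *imperfect recall* [3]. An agent stores only her current belief. At each step she replaces it by a function of the beliefs she can see, and then incorporates a new observation by Bayes' rule. She knows nothing about the rest of the network.

Nedić, Olshevsky and Uribe [4] gave an explicit convergence rate for geometric pooling over time-varying directed graphs. Rates for fixed graphs appear in [5], [6]. The rate in [4] carries a factor $\eta^{nB}$, where $n$ is the number of agents, $B$ is the connectivity period, and $\eta$ bounds the weights from below. Later improvements changed the model. They assume undirected graphs [7], use out-degrees and an auxiliary weight [8], or give each agent a second belief vector [9]. Within the original model, Molavi, Tahbaz-Salehi and Jadbabaie [3] found a large family of nonlinear rules that learn, and the rates of particular rules are compared in [10], [11]. These results leave open whether some pooling rule learns on all time-varying directed graphs in time polynomial in the size of the network.

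We prove that no monotone rule does. The proof examines an agent who has heard some evidence and then keeps listening to uninformed neighbors. If the trace of the evidence in her belief decays geometrically, it reaches the others exponentially weakened. A nonlinear rule can make the trace decay slowly. But then strong and weak evidence leave almost the same trace, and the network in effect counts signs instead of adding log-likelihood ratios. A signal with frequent, slightly misleading outcomes then drives it the wrong way. This resembles the rectification of noise by ratchets [12].

The closest lower bounds concern consensus. Exponentially slow examples for particular linear iterations are given in [13], and a quadratic bound for smooth scalar averaging rules is proved in [14] by linearization. For a rule whose weights are bounded away from zero, an exponential bound follows from attenuation alone. No argument of that kind covers all monotone rules, since Theorem 2 below exhibits one that attenuates only polynomially.

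Section II states the model and the results. Section III constructs the graphs and disposes of rules that can fail to learn altogether. Section IV proves the lower bound, and Section V analyzes two rules with polynomial learning time. Section VI lists open questions.

*Notation.* Subscripts denote time and superscripts denote agents. For a map $g$, we write $g^t$ for its $t$-th iterate. We say that $i$ *hears* $j$, and write $j\to i$, if $j\ne i$ is an in-neighbor of $i$. The Kullback–Leibler divergence is $d(\cdot\|\cdot)$.

## II. Problem Setup and Main Results

There are $n\ge2$ agents and two hypotheses $\theta_1,\theta_2$, which is enough for a lower bound. Agent $i$ observes signals $S^i_1,S^i_2,\dots$ from a finite set, i.i.d. with law $f^i$. She has strictly positive likelihoods $l_i(\cdot|\theta)$ and a belief $\mu_k^i$. We work with
$$
x_k^i=\log\frac{\mu_k^i(\theta_1)}{\mu_k^i(\theta_2)},\qquad 
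\xi_k^i=\log\frac{l_i(S_k^i|\theta_1)}{l_i(S_k^i|\theta_2)},
$$
and say that an agent "is at most $y$" if her log-odds are at most $y$.

A *pooling rule* is a family of maps $F_d:\mathbb R^{1+d}\to\mathbb R$, symmetric in the last $d$ arguments, with $F_0(x)=x$. If $i$ hears $j_1,\dots,j_d$ in the graph $\mathcal G_k$, then
$$
x_{k+1}^i=F_d\big(x_k^i,x_k^{j_1},\dots,x_k^{j_d}\big)+\xi_{k+1}^i. \tag{1}
$$
The last term is Bayes' rule. The maps $F_d$ do not depend on the time, the network or the likelihoods.

**Assumption 1.** *The sequence $\{\mathcal G_k\}$ is $B$-strongly connected: the union of $\mathcal G_{jB},\dots,\mathcal G_{(j+1)B-1}$ is strongly connected for every $j\ge0$.*

**Assumption 2.** *Each $F_d$ is nondecreasing in each argument.*

Geometric pooling with equal weights corresponds to taking the average for $F_d$. Assumption 2 also holds whenever the pooled probability of each hypothesis is proportional to a nondecreasing function of the probabilities assigned to it. This covers all power means, the minimum, the maximum, the median and trimmed means. Rules with thresholds or quantization are allowed as well.

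Call a graph sequence *admissible* if all in-degrees are at most two and every $B$ consecutive graphs include a strongly connected one. Admissible sequences satisfy Assumption 1.

The *one-source model* has parameters $0<p_0<p_1<1$. Agent 1, the *source*, observes a Bernoulli signal whose success probability is $p_1$ under one hypothesis and $p_0$ under the other. One of these hypotheses is true. All other agents have $\xi^i_k\equiv0$.

Our main result is proved in Sections III and IV.

**Theorem 1.** *For every rule satisfying Assumption 2 there are constants $c,C>0$ and $0<p_0<p_1<1$ with the following property. Let $n\ge8$ and $B\ge1$, with $nB\ge C$. Then there are a one-source model with parameters $p_0,p_1$, a common prior with $|x_0^i|\le C$, and a deterministic admissible sequence such that the false hypothesis $\theta$ satisfies*
$$
\mathbb P\Big(\mu_k^i(\theta)\ge 1/C\ \text{ for all } i\ge2 \text{ and all } k\le 2^{cnB}\Big)\ \ge\ 1-2^{-cnB}.
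$$

The signal does not weaken as the network grows. Left alone, the source would learn in a time independent of $n$ and $B$. For $B=1$, every single graph is strongly connected and the bound is $2^{cn}$.

On admissible sequences, geometric pooling with equal weights has all weights at least $1/3$. By [4, Theorem 2 and Lemma 2], it reaches any fixed accuracy and confidence in time $2^{O(nB)}$. Theorem 1 is therefore tight up to the constant in the exponent.

The choice of prior affects only the probability of failure.

**Corollary 1.** *With the uniform prior, and $n,B$ as in Theorem 1, there are a one-source model with the same parameters and an admissible sequence such that, with probability at least $\rho_0$,*
$$
\max_i\mu_k^i(\theta)\ge\rho_0\qquad\text{for all }k\le2^{cnB}.
$$
*Here $\theta$ is the false hypothesis and $\rho_0>0$ depends only on the rule.*

The next two results mark the limits of Theorem 1. They allow misspecified likelihoods and dependence between agents. Write $\{\theta^*,\theta\}=\{\theta_1,\theta_2\}$, let $L$ bound all $|\xi_k^i|$, and set
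$$
H_i=d\big(f^i\|l_i(\cdot|\theta)\big)-d\big(f^i\|l_i(\cdot|\theta^*)\big),\qquad H=\max_iH_i .
$$
As in [4], we assume that the agents share a best hypothesis.

**Assumption 3.** *$H_i\ge0$ for all $i$, and $H>0$.*

**Theorem 2.** *For each $\kappa\in(0,1]$ there is a continuous rule satisfying Assumption 2 with the following property. Let Assumptions 1 and 3 hold, and suppose that each agent has either $\xi^i_k\equiv0$ or $H_i\ge2\kappa$. Then for $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$
\mu_k^i(\theta)\le \exp(\gamma_1-k\gamma_2)\qquad\text{for all } i,k,
$$
*where*
$$
\gamma_1=\max_i|x_0^i|+2\kappa+\frac{L^2}{\kappa}\log\frac n\rho,\qquad 
\gamma_2=\frac{1}{2nB}\min\Big\{\kappa,\frac1{2nB}\Big\}^4 .
$$

Thus the signal in Theorem 1 has to depend on the rule. Taking $\kappa=1/(nB)$ shows that Theorem 1 also needs the rule to be independent of $n$ and $B$.

For the last result, divide time into stages $t=1,2,\dots$. In stage $t$ the agents ignore their neighbors for $t^2$ steps. They then pool for $t$ steps, taking the largest log-odds in the neighborhood (their own included) if $t$ is odd and the smallest if $t$ is even. Bayes' rule is applied at every step.

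**Theorem 3.** *Under Assumptions 1 and 3, for $\rho\in(0,1)$, this time-dependent rule satisfies, with probability at least $1-\rho$,*
$$
\log\mu_k^i(\theta)\le-\frac H2k+H(nB)^3+C_0Lk^{2/3}\sqrt{\log\frac{2nk}{\rho}}+\max_j|x_0^j|
$$
*for all $i$ and $k\ge1$, where $C_0$ is an absolute constant.*

## III. The Graph Sequence and a Reduction

Write $F=F_1$ and $P_y(x)=F(x,y)$. Thus $P_y^t(x)$ is the position of an uninformed agent who starts at $x$ and hears $y$ for $t$ steps.

Exchanging the names of the hypotheses replaces $F_d(\mathbf x)$ by $-F_d(-\mathbf x)$. We refer to this as *symmetry*. By symmetry, we usually take $\theta_1$ to be true and to have success probability $p_1$. Then $\xi^1_k$ takes the two values
$$
u=\log\frac{p_1}{p_0}>0,\qquad -\sigma=\log\frac{1-p_1}{1-p_0}<0 ,
$$
and $u$ can be made as small as we wish.

We first describe the sequence $\mathcal G(K,\ell)$, for integers $K,\ell\ge1$. Put $q=\lceil (K+1+\ell)/B\rceil$ and assume $n\ge4q+4$. The agents other than the source are divided into *hubs* $h_1,\dots,h_q$, two banks of $q$ *relays*, and *spares* $e_1,\dots,e_m$, where $m\ge q+3$.

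An *epoch* consists of $q$ *periods* of $B$ steps each. In each epoch one bank is called *old* and the other *new*, and the banks exchange roles between epochs. The old relays are denoted $r_1,\dots,r_q$.

The source hears $h_1$ at every step. The new relays hear $h_1$ in steps $1,\dots,K$ of the epoch, the source in step $K+1$, and $h_1$ again in the next $\ell$ steps. After that they hear nobody. The remaining edges appear only in the first step of each period. In period $j$ they are:

1. the path $e_1\to\dots\to e_m\to r_1\to\dots\to r_q$;
2. the path $r_j\to h_j\to h_{j+1}\to\dots\to h_q$;
3. if $j\ge2$, the path $r_j\to h_{j-1}\to h_{j-2}\to\dots\to h_1$;
4. a matching from the $q$ new relays, the source, $h_q$ and $r_q$ to $e_1,\dots,e_{q+3}$.

Only spares have in-degree two. The first graph of period $j$ is strongly connected, for the following reasons. The new relays hear someone in it, since $(q-1)B<K+1+\ell$. From $r_j$ one reaches all hubs, then the source and the new relays, then $e_1$ and the whole first path. Conversely, every agent leads to a spare, and every spare leads to $r_j$. Hence $\mathcal G(K,\ell)$ is admissible.

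The first lemma shows that an epoch acts like an update of a single scalar. It assumes *unanimity*:
$$
F_1(x,x)=F_2(x,x,x)=x\qquad\text{for all }x. \tag{2}
$$
With Assumption 2, this implies that $F(x,y)$ lies between $x$ and $y$.

**Lemma 1.** *Let Assumption 2 and (2) hold, let $\beta<b$, and consider a one-source model with $\xi^1_k\le b-F(b,\beta)$. Suppose that at the start of an epoch all agents are at most $b$, the hubs are at most $y\le\beta$, and the old relays are at most $w$. Let $y'$ satisfy*
$$
\max\{P_w(y),P_w^2(y)\}\le y'\le\beta .
$$
*Then:*

*(a) throughout the epoch, all agents are at most $b$ and the hubs are at most $\beta$;*

*(b) at its end, the hubs are at most $y'$;*

*(c) if the new relays are at most $z$ after step $K+1$, they are at most $P_{y'}^\ell(z)$ at the end.*

*Proof.* We claim that at the start of period $j$:

- $h_i\le y$ and $r_i\le w$ for $i\ge j$;
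- $h_i\le y'$ for $i<j$, and $h_{j-1}\le P_w(y)$ if $j\ge2$.

This holds for $j=1$. The updates in the first step of period $j$ are simultaneous, so they use the values just listed. For $i>j$ they give $h_i\le F(y,y)=y$ and $r_i\le F(w,w)=w$. They also give $h_j\le P_w(y)$ and $h_{j-1}\le P_w^2(y)$, and $h_i\le F(y',y')=y'$ for $i<j-1$. Hubs and old relays do not move in the rest of the period. This proves the claim, part (b), and the bound on the hubs in (a).

The source stays at most $b$ because $F(b,\beta)+\xi^1_k\le b$. The other agents do so by (2). Finally, $h_1\le y'$ after the first step of the epoch, which gives (c). ∎

Call a rule *trapped* if there are a one-source model and a common prior for which the following holds. For all $n\ge8$ and $B\ge1$ with $nB$ large, some admissible sequence keeps the log-odds of the true hypothesis at agents $2,\dots,n$ below a fixed constant, forever and for all signals. Theorem 1 is immediate for trapped rules. Every other rule has a point at which it is regular enough for our purposes.

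**Lemma 2.** *Let Assumption 2 hold and suppose that the rule is not trapped. Then (2) holds. Moreover, after a translation of the log-odds axis:*

*(a) for each $\varepsilon\in(0,1)$ there are $t\ge1$ and $\beta\in(0,\varepsilon)$ with $P_\beta^t(1)\le\varepsilon$ and $P_{-\beta}^t(-1)\ge-\varepsilon$;*

*(b) for each $\varepsilon>0$ there is $v\in(0,1)$ with $F(v,-\varepsilon)\le-v$ and $F(-v,\varepsilon)\ge v$.*

A translation preserves the form of (1). The inequalities in (a) persist when $t$ is increased or $\beta$ is decreased.

*Proof. Step 1: unanimity.* Suppose $F_d(x,\dots,x)<x$ for some $x$ and some $d\in\{1,2\}$. Place the agents on a ring and let each hear the preceding $d$ agents. Start them all at $x$, and take $u\le x-F_d(x,\dots,x)$. Nobody ever exceeds $x$, so the rule is trapped. The opposite inequality is excluded by symmetry.

*Step 2: barriers.* Write $x\sim y$ if $F(x,y)=x$. Let $A\subseteq A'\subseteq(-\infty,b]$ be half-lines unbounded below, open or closed. We claim that
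$$
F(A,A')\subseteq A\ \text{ and }\ F(A',b)\subseteq A'\quad\Longrightarrow\quad b\sim\sup A. \tag{3}
$$
Otherwise $F(b,\sup A)<b$. Use the ring $1\to2\to\dots\to n\to1$, a common prior in $A$, and $u\le b-F(b,\sup A)$. By induction, the source stays at most $b$, agent 2 stays in $A'$, and the others stay in $A$. So the rule is trapped.

*Step 3: the relation $\sim$.* The orbit $P_y^t(x)$ is monotone in $t$ and lies between $x$ and $y$. Its limit satisfies
$$
y\sim\lim_{t\to\infty}P_y^t(x). \tag{4}
$$
For $x\le y$ this is (3) with $b=y$ and $A=A'=\bigcup_t(-\infty,P_y^t(x)]$. The other case is symmetric.

If $x\sim y$, the orbit is constant, so (4) gives $y\sim x$. By monotonicity, every point between $x$ and $y$ is then related to both. If $x<y<z$ and $x\sim y\sim z$, then (3) with $A=(-\infty,x]$, $A'=(-\infty,y]$ and $b=z$ gives $z\sim x$. Hence $\sim$ is an equivalence relation whose classes are intervals.

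*Step 4: there are uncountably many classes.* Let $Z$ be the closed set of points that are not interior to any class. If $Z$ is empty, there is a single class. The uninformed agents on a ring then never move, so the rule is trapped.

Suppose that $Z$ has an isolated point $z$. For some $\delta>0$, each of the intervals $(z-2\delta,z)$ and $(z,z+2\delta)$ lies in one class, and the two classes differ. By symmetry, assume that $z$ is not in the lower class. Put $y=z-\delta$ and $b=z+\delta$, so that $F(b,y)<b$. By (4), the orbit $P_y^t(b)$ has a limit below $z$. Hence $w=P_y^\ell(b)\in[y,z)$ for some $\ell$, and $P_w(y)=y$.

Start all agents at $y$, take $u\le b-F(b,y)$, and use $\mathcal G(1,\ell)$, which exists once $nB$ is large. Lemma 1 applies to every epoch with $\beta=y'=y$, so the rule is trapped.

Therefore $Z$ is nonempty and perfect, and hence uncountable.

*Step 5: choice of the origin.* Only countably many points are endpoints of classes of positive length. For each rational $r$, the monotone map $F(\cdot,r)$ has countably many discontinuities. Choose a point of $Z$ outside all these countable sets, and translate it to $0$. Its class is $\{0\}$.

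For (a), the interval $(0,\varepsilon]$ does not lie in one class, so some $\beta\in(0,\varepsilon)$ has $\beta\not\sim\varepsilon$. By (4), $\lim_tP_\beta^t(1)<\varepsilon$.

For (b), choose $r\in(-\varepsilon,0)$ such that $F(\cdot,r)$ is continuous at $0$. Since $F(0,r)<0$, we have $F(v,-\varepsilon)\le F(v,r)\le-v$ for all small $v>0$.

The remaining inequalities follow by symmetry. ∎

## IV. Exponential Lower Bound on the Learning Time

Throughout this section the rule is not trapped, and we use the coordinates of Lemma 2. We choose the following constants, which depend only on the rule.

1. By Lemma 2(a), there are $\beta_0,u>0$ with $F(1,\beta_0)\le1-u$ and $F(-1,-\beta_0)\ge-1+u$.
2. Put $\varepsilon=(1-e^{-u})/128$. Let $\tau_1,\beta_1$ be the values of $t,\beta$ that Lemma 2(a) gives for this $\varepsilon$.
3. Put $p_1=1/(128(\tau_1+2))$, $p_0=e^{-u}p_1$ and $W=\tau_1+\lceil\varepsilon/\sigma\rceil+1$. Since $\sigma\ge p_1-p_0$, we have
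$$
p_1W\le p_1(\tau_1+2)+\frac{\varepsilon}{1-e^{-u}}=\frac1{64}. \tag{5}
$$
4. Let $v$ be given by Lemma 2(b) applied to $\sigma/2$. Let $\tau,\beta_2$ be given by Lemma 2(a) applied to $v$.
5. Put $\beta=\min\{\beta_0,\beta_1,\beta_2,\sigma/2\}$ and $K=\max\{W,\tau\}$. By Lemma 2(a), there is $\tau_0$ with $|P_0^{\tau_0}(\pm1)|\le\beta$.

These choices remain valid when the hypotheses are exchanged. For $y\in[-1,1]$ define
$$
U_\ell(y)=F\big(y,P_y^\ell(1)\big),\qquad D_\ell(y)=F\big(y,P_y^\ell(-1)\big).
$$
These maps describe a hub who hears a relay after the relay has listened to her for $\ell$ steps. They are nondecreasing self-maps of $[-1,1]$, and $D_\ell(y)\le y\le U_\ell(y)$.

Number the epochs $0,1,\dots$. Call an epoch *quiet* if $\xi^1=-\sigma$ in each of its steps $K-W+1,\dots,K$. Epochs are quiet independently, each with probability at least $63/64$ by (5). Define $Y_0=-\beta$ and
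$$
Y_{t+1}=\begin{cases}\max\{-\beta,\,D_{\ell+\tau}(Y_t)\}&\text{if epoch $t$ is quiet,}\\ U_\ell^2(Y_t)&\text{otherwise.}\end{cases} \tag{6}
$$

**Lemma 3.** *Start all agents at $-\beta$ and use $\mathcal G(K,\ell)$. If $Y_0,\dots,Y_t<\beta$, then no agent exceeds $1$ during epochs $0,\dots,t$.*

*Proof.* Let $w_t=P_{Y_t}^{\ell+\tau}(-1)$ if epoch $t$ is quiet, and $w_t=P_{Y_t}^\ell(1)$ otherwise. We show by induction that Lemma 1 applies to epoch $t$ with $b=1$ and $y'=Y_t$, and that the new relays end that epoch at most $w_t$. For epoch $0$, Lemma 1 applies with $y=w=-\beta$.

Suppose that it applies to epoch $t$. If the epoch is not quiet, the bound $w_t$ is Lemma 1(c) with $z=1$.

If the epoch is quiet, consider the $W$ steps ending with step $K$. After the first $\tau_1$ of them, the source is at most $P_\beta^{\tau_1}(1)\le\varepsilon$. Each further step takes her from $x$ to at most $\max\{x,\beta\}-\sigma$. So after step $K$ she is at most $\beta-\sigma\le-\sigma/2$. At that time the new relays are at most $P_\beta^K(1)\le v$. After step $K+1$ they are therefore at most
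$$
F(v,-\sigma/2)\le-v\le P_{-\beta}^\tau(-1)\le P_{Y_t}^\tau(-1),
$$
and Lemma 1(c) gives the bound $w_t$.

It remains to check the hypothesis of Lemma 1 for the next epoch, with $y=Y_t$, $w=w_t$ and $y'=Y_{t+1}$. In the quiet case $w\le y$, so
$$
P_w^2(y)\le P_w(y)=D_{\ell+\tau}(y)\le Y_{t+1}.
$$
In the other case $P_w(y)=U_\ell(y)\ge y$. Since $w\le P^\ell_{U_\ell(y)}(1)$, both $P_w(y)$ and $P_w^2(y)$ are at most $U_\ell^2(y)=Y_{t+1}$. ∎

We next count the steps needed to cross $[-\beta,\beta]$ in each direction:
$$
N_\ell^+=\inf\{t:U_\ell^t(-\beta)\ge\beta\},\qquad N_\ell^-=\inf\{t:D_\ell^t(\beta)\le-\beta\}.
$$
These numbers may be infinite. Because relays and hubs use the same map, they cannot both be small.

**Lemma 4.** *For every $\ell$, $\max\{N_\ell^+,N_\ell^-\}>\ell-\tau_0$.*

*Proof.* We may assume $\ell\ge\tau_0$. Put $z_j=P_0^j(1)$, $z=z_\ell$ and $a_j=P_z^j(-1)$. The $z_j$ are nonnegative and nonincreasing, and the $a_j$ are nondecreasing.

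Suppose that $a_\ell\ge0$. For $y\ge z$ we have $P_y^\ell(-1)\ge a_\ell\ge0$, and so $D_\ell(y)\ge P_0(y)$. Since $\beta\ge z_{\tau_0}$, induction gives
$$
D_\ell^t(\beta)\ge z_{\tau_0+t}\ge0\qquad\text{for } t\le\ell-\tau_0 .
$$

Suppose instead that $a_\ell<0$. For $y\le0$ we have $P_y^\ell(1)\le z$, and so $U_\ell(y)\le P_z(y)$. Since $-\beta\le P_0^{\tau_0}(-1)\le a_{\tau_0}$, induction gives
$$
U_\ell^t(-\beta)\le a_{\tau_0+t}<0\qquad\text{for } t\le\ell-\tau_0 .\qquad ∎
$$

The last lemma concerns a chain whose downward steps are frequent and, on average, not much shorter than its upward steps. It requires no pointwise comparison of the two maps.

**Lemma 5.** *Let $U,D$ be nondecreasing self-maps of $[-1,1]$ with $D(y)\le y\le U(y)$. Suppose that $N=\inf\{t:U^t(-\beta)\ge\beta\}$ is finite and that $D^{4N}(\beta)\le-\beta$. Let $Y_0=-\beta$. Independently at each step, let $Y_{t+1}=U(Y_t)$ with probability $\pi\in(0,1/64]$, and $Y_{t+1}=\max\{-\beta,D(Y_t)\}$ otherwise. Then for $T\ge1$,*
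$$
\mathbb P\big(Y_t\ge\beta\text{ for some }t\le T\big)\le16\,T\,2^{-N}.
$$

*Proof.* We may assume $N\ge2$. The points $a_j=U^j(-\beta)$ satisfy $a_0<\dots<a_{N-1}<\beta$. For $1\le j<N$, let $k_j\ge1$ be the least integer with $D^{k_j}(a_j)\le a_{j-1}$. Composing the inequalities $D^{k_j-1}(a_j)>a_{j-1}$ gives $D^{\sum_j(k_j-1)}(\beta)>-\beta$. Hence $\sum_j(k_j-1)\le4N-1$, that is,
$$
\sum_{j=1}^{N-1}k_j\le5N-2 .
$$

We define a walk on $\{0,\dots,N\}$, starting at $0$, such that $Y\le a_j$ while the walk is at $j$. From $0$ it moves to $1$ after one step of $Y$. From $j\in\{1,\dots,N-1\}$ it moves to $j-1$ after $k_j$ consecutive downward steps of $Y$. If an upward step comes first, it moves to $j+1$.

This is a birth–death chain, and $Y<\beta$ until it reaches $N$. Its odds of moving up from $j$ are
$$
\frac{1-(1-\pi)^{k_j}}{(1-\pi)^{k_j}}\le\pi k_j\Big(\frac43\Big)^{k_j}\le\pi\,2^{k_j},
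$$
because $k\le(3/2)^k$. By the gambler's ruin formula, the probability of reaching $N$ before $0$, starting from $1$, is at most the product of these odds. That product is at most $\pi^{N-1}2^{5N-2}\le2^{4-N}$. At most $T$ excursions from $0$ begin by time $T$, and a union bound completes the proof. ∎

We can now prove the main result.

*Proof (Theorem 1).* Put
$$
J=\Big\lfloor\frac{(\lfloor n/4\rfloor-1)B-K-1}{2\tau}\Big\rfloor .
$$
For $n\ge8$ we have $\lfloor n/4\rfloor-1\ge n/12$, so $J\ge nB/(24\tau)-O(1)$. For $0\le j\le J$ let
$$
\ell_j=(J+j)\tau,\qquad M_j=\max\{N^+_{\ell_j},N^-_{\ell_j}\}.
$$
By the choice of $J$, each sequence $\mathcal G(K,\ell_j)$ can be built on $n$ agents.

*Case 1: some $M_j\ge2^J$.* By symmetry, assume $M_j=N^+_{\ell_j}$, and take $\ell=\ell_j$. By (6), for all signals,
$$
Y_t\le U_\ell^{2t}(-\beta)<\beta\qquad\text{for }t<2^{J-1}.
$$

*Case 2: all $M_j<2^J$.* Since $M_0\ge1$, some $j<J$ has $M_{j+1}\le2M_j$. By symmetry, assume $M_j=N^+_{\ell_j}$, and take $\ell=\ell_j$. We apply Lemma 5 with $U=U_\ell^2$ and $D=D_{\ell+\tau}$. Here $N=\lceil M_j/2\rceil$, and the hypothesis holds because
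$$
N^-_{\ell+\tau}\le M_{j+1}\le 4N .
$$
Lemma 4 gives $N\ge(J-\tau_0)/2$. Hence
$$
\mathbb P\big(Y_t\ge\beta\text{ for some }t\le2^{J/4}\big)\le2^{\,4+\tau_0/2-J/4}.
$$

In both cases, for $nB$ large, Lemma 3 shows that no agent exceeds $1$ in the first $2^{J/4}$ steps, except with probability $2^{-J/4+O(1)}$. Undoing the translation changes the prior and this bound by a constant. The theorem follows with $c=1/(100\tau)$ and $C$ large enough. ∎

*Proof (Corollary 1).* Take the instance supplied by Theorem 1. Say that $\theta_1$ is true and that the common prior has log-odds $x_0$. Let $\mathcal H$ be the graph in which agent 1 hears agent 2, while agents $2,\dots,n$ form a directed ring and each also hears agent 1.

On $\mathcal H$, starting from the uniform prior, agents $2,\dots,n$ remain equal, so the dynamics do not depend on $n$. Let $\bar x_k$ be the value of $\max_ix_k^i$ when every signal of the source equals $-\sigma$.

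Suppose that $\bar x_{k_0}\le x_0$ for some $k_0$. Use $\mathcal H$ for $k_0$ steps, followed by the sequence of Theorem 1. With probability at least $(1-p_1)^{k_0}$, all agents are at most $x_0$ at time $k_0$. By monotonicity, the conclusion of Theorem 1 applies from then on. Before time $k_0$ the log-odds are bounded by a constant.

Otherwise, monotonicity gives $\max_ix_k^i\ge\bar x_k>x_0$ on $\mathcal H$, for all $k$ and all signals. In that case use $\mathcal H$ forever and let $\theta_2$ be true.

As $n$ and $B$ vary, the proof of Theorem 1 uses at most two pairs of model and prior. The constants are therefore uniform. ∎

## V. Two Rules with Polynomial Learning Time

Both proofs use the following consequence of Assumption 1. Any $nB$ consecutive steps contain $n-1$ full blocks, so they contain a time-respecting path from every agent to every other.

The rule of Theorem 2 behaves like the maximum at some scales of disagreement and like the minimum at others. Let $\delta_j=2^{-2^j}$ for $j\ge0$, and let $g(z)$ be the Lebesgue measure of
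$$
[0,z]\cap\bigcup_{j\text{ even}}[\delta_{j+1},\delta_j].
$$
Let $\underline x$ and $\overline x$ be the smallest and largest log-odds in the neighborhood of agent $i$, her own included. Her pooled value is
$$
\operatorname{median}\big\{x^i-\kappa,\ \ \underline x+g(\overline x-\underline x),\ \ x^i+\kappa\big\}. \tag{7}
$$
Both $g$ and $\check g(z)=z-g(z)$ are continuous and nondecreasing, so Assumption 2 holds. Exchanging the hypotheses exchanges $g$ and $\check g$.

**Lemma 6.** *For $z>0$ and $r\ge1$, both $g^r(z)$ and $\check g^r(z)$ are at least $\frac12\min\{z,1/(2r)\}^4$.*

*Proof.* Put $a=\min\{z,1/(2r)\}$, and let $j$ be the least even index with $\delta_j\le a$. Since $\delta_{j+2}=\delta_j^4$ and $a\le1/2$, we have $\delta_j\ge a^4$. On $[0,\delta_j]$ we have $g(y)\ge y-\delta_j^2$. Hence
$$
g^r(z)\ge\delta_j-r\delta_j^2\ge\delta_j/2 .
$$
For $\check g$, use odd indices. ∎

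*Proof (Theorem 2).* By symmetry, let $\theta^*=\theta_1$. Call $i$ *informed* if $H_i\ge2\kappa$. For such $i$, Hoeffding's lemma shows that
$$
\exp\Big(-\frac{\kappa}{L^2}\sum_{t\le k}\big(\xi_t^i-\tfrac32\kappa\big)\Big)
$$
is a supermartingale. Pooling moves an agent by at most $\kappa$. By Ville's inequality and a union bound, with probability at least $1-\rho$ all informed agents satisfy
$$
x_k^i\ge-R+\frac{\kappa k}2\quad\text{for all }k,\qquad\text{where } R=\max_i|x_0^i|+\frac{L^2}\kappa\log\frac n\rho .
$$

Work on this event. Put $\Delta=g^{nB}(\kappa)\le\kappa$ and $y_t=-R-\kappa+t\Delta$. We show by induction that all agents are at least $y_t$ from time $tnB$ on.

Suppose that all agents are at least $y_t$ at time $tnB$, as is the case for $t=0$. From then on the informed agents are at least $y_t+\kappa$. The others cannot fall below $y_t$, since (7) is at least $\underline x$. If the neighborhood of an uninformed agent contains a value at least $y_t+z$, with $0\le z\le\kappa$, then (7) puts her at least at $y_t+g(z)$. Following time-respecting paths from an informed agent, we find that $nB$ steps later everyone is at least $y_t+\Delta=y_{t+1}$.

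Consequently $x_k^i\ge-R-2\kappa+k\Delta/(nB)$. Lemma 6 and the inequality $\mu_k^i(\theta)\le e^{-x_k^i}$ complete the proof. ∎

This rule shows why the proof of Theorem 1 needs noise. For geometric pooling, $U_\ell(y)-y=2^{-\ell-1}(1-y)$, so $N_\ell^+$ already grows exponentially. For (7), Lemma 6 gives $N_\ell^\pm=O(\ell^4)$, and the lower bound comes entirely from Case 2.

The rule of Theorem 3 spreads extreme values in phases. This idea is borrowed from the amortized midpoint algorithm of Charron-Bost, Függer and Nowak [15].

*Proof (Theorem 3).* Let $\theta^*=\theta_1$. In the other case, exchange odd and even stages. Put $\lambda_t=\sqrt{2\log(2nt^2/\rho)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$, the sum of $\xi^i$ over the first $t^2$ steps of stage $t$ is at least $t^2H_i-Lt\lambda_t$, for all $i$ and $t$.

Let $m_t$ be the smallest log-odds at the end of stage $t$. Each pooling step lowers the minimum by at most $L$. If $t$ is odd and $t\ge nB$, the value of an agent with $H_i=H$ reaches everyone, losing at most $L$ per step. Hence
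$$
m_t\ge m_{t-1}-Lt(1+\lambda_t)+Ht^2\,\mathbf 1\{t\text{ odd},\ t\ge nB\}.
$$
If step $k$ lies in stage $T$, then $T=O(k^{1/3})$ and $k\le T^3/3+O(T^2)$. The sum of $t^2$ over odd $t$ with $nB\le t<T$ is at least $T^3/6-(nB)^3-O(T^2)$. The unfinished stage costs at most $2LT^2$. Summing the displayed inequality and using $H\le L$ gives the result. ∎

## VI. Conclusions and Future Work

The exponential dependence on $nB$ found in [4] is a property of imperfect recall itself. It persists for every fixed monotone pooling rule, with two hypotheses, correct likelihoods and at most two neighbors per agent. A rule that passes evidence on quickly must weigh some signals wrongly. To learn in polynomial time with monotone pooling, agents need something more than their current beliefs, such as a clock or a lower bound on the strength of the signals.

Several questions remain open. Our graphs change over time even when $B=1$, and we have not proved the bound for fixed directed graphs. The proof uses the fact that relays and hubs follow the same rule, so it does not cover rules that depend on the identities of the agents. It would also be interesting to find the best polynomial rate in Theorem 2.
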